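\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{Existence of Local Minimax Points in Quadratic Programming\\ Is $\Sigma_2^p$-Complete with Two Outer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how hard it is to decide whether a minimax quadratic program, with coupled inequality constraints and a strongly concave inner problem, has a local minimax point. For rational data in binary, the question is NP-complete with one outer variable and $\Sigma_2^p$-complete with two or more. The global problem is in NP, so the local question is the harder one unless the polynomial hierarchy collapses. Hardness holds even for separable, strongly convex--strongly concave objectives with linearly independent inner constraints. The same classification follows for the existence of a local minimizer of a quadratic on the nonnegative orthant, with negative eigenvalues in place of outer variables. When the unconstrained problem has a strict minimax point, we also prove a Helly theorem: with $n_y$ inner variables, a local minimax point exists if every subproblem with at most $n_y+1$ constraints has one. In that setting, the solvability assumption behind the dual method of Ren and Zhang is $\Pi_2^p$-complete to verify, and solvability for every right-hand side is equivalent to strict copositivity of one matrix.
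\end{abstract}

\section{Introduction}

The subject of this paper is the minimax quadratic program
\begin{align}\label{P}
\left\lbrace
\begin{aligned}
\min_{x\in\R^{n_x}}\max_{y\in\R^{n_y}}\quad & f(x,y)=\tfrac12x^TG_{11}x+x^TG_{12}y+\tfrac12y^TG_{22}y+c_x^Tx+c_y^Ty,\\
{\rm s.t.}\quad & s(x,y)=Ax+By+h\le 0,
\end{aligned}\right.
\end{align}
with $m$ constraints. The matrices $G_{11}$ and $G_{22}$ are symmetric, and $G_{22}\prec0$ throughout. We write $z=(x,y)$, $f=\frac12z^TGz+c^Tz$ and $D=[A\ \ B]$. For $J\subseteq[m]$, the subproblem $P(J)$ keeps only the constraints indexed by $J$. In complexity statements all data are rational and written in binary.

Local minimax points were introduced by Jin, Netrapalli and Jordan~\cite{JNJ} and carried over to constrained problems by Dai and Zhang~\cite{DZ}. Ren and Zhang~\cite{RZ} adapted the Goldfarb--Idnani method~\cite{GI} to compute them for Problem~\eqref{P}, as a step towards sequential quadratic programming for minimax problems. They point out that a feasible instance may have no local minimax point. Their termination theorem assumes that solvability passes from the problem to its subproblems, and they remark that this is difficult to check. This leaves open when a local minimax point exists and whether its existence can be certified. Tsaknakis, Hong and Zhang~\cite{THZ} proved a duality theorem for coupled linear constraints and showed that the global problem is NP-hard. Cipolla, Stein and Zemkoho~\cite{CSZ} related local solutions to those of a single-level quadratic program, using an inner semicontinuity hypothesis for one direction.

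For ordinary quadratic programs, local minimality has an exact second-order description, due to Majthay~\cite{Maj} and Contesse~\cite{Con}. Checking it is coNP-hard by Murty and Kabadi~\cite{MK}. The global problem is in NP~\cite{Vav} and is NP-hard with one negative eigenvalue~\cite{PV}. The results closest to ours are those of Ahmadi and Zhang~\cite{AZ} and of Kontogiannis, Pagourtzis and Panageas~\cite{KPP}. The former prove that the existence of a local minimizer is NP-hard to decide. The latter show that, for objectives bounded below, a local minimizer can be found in polynomial time with one negative eigenvalue, and that finding one is NP-hard with two. In game theory, Conitzer~\cite{Coni} proved that the existence of an evolutionarily stable strategy is $\Sigma_2^p$-complete. His payoff matrices need not be symmetric, so they do not define a quadratic program.

We prove that the existence of a local minimax point of Problem~\eqref{P} is NP-complete for $n_x=1$ and $\Sigma_2^p$-complete for every $n_x\ge2$. Suppose that the polynomial hierarchy does not collapse. Then, with two outer variables, neither existence nor nonexistence always has a short certificate checkable in polynomial time. Nor can the question be decided in polynomial time with a global quadratic programming solver as an oracle. The same theorem raises the bound of~\cite{AZ} from NP-hardness to $\Sigma_2^p$-completeness, with only two negative eigenvalues. Our instances use numbers of polynomially many bits, so we make no claim about hardness in the strong sense.

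Section~\ref{s2} characterizes local minimax points without a constraint qualification. Section~\ref{s3} develops the basic construction, and Section~\ref{s4} proves the classification. Section~\ref{s5} treats problems whose unconstrained version has a strict minimax point. It contains the Helly theorem and the complexity of the assumption in~\cite{RZ}. Section~\ref{s6} gives two examples, and Section~\ref{s7} lists open questions.

\section{Optimality conditions without constraint qualifications}\label{s2}

Let $Y(x)=\{y: s(x,y)\le0\}$ and $\varphi(x)=\max\{f(x,y):y\in Y(x)\}$, where the maximum over an empty set is $-\infty$. When $Y(x)\neq\emptyset$, the maximizer is unique and is denoted by $y(x)$. Its domain is covered by finitely many closed polyhedra on which it is affine, so $y(\cdot)$ is continuous there.

\begin{definition}[\cite{DZ,RZ}]\label{def}
A point $(x^*,y^*)$ with $y^*\in Y(x^*)$ is a \emph{local minimax point} if there are $\delta_0>0$ and a function $\eta\ge0$ with $\eta(\delta)\to0$ as $\delta\to0$ such that
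\[
f(x^*,y)\le f(x^*,y^*)\le\max\{f(x,y'):y'\in Y(x),\ \|y'-y^*\|\le\eta(\delta)\}
\]
whenever $0<\delta\le\delta_0$, $\|x-x^*\|\le\delta$, $y\in Y(x^*)$ and $\|y-y^*\|\le\delta$.
\end{definition}

\begin{lemma}\label{value}
A feasible point $(x^*,y^*)$ is a local minimax point if and only if $y^*=y(x^*)$ and $x^*$ is a local minimizer of $\varphi$.
\end{lemma}

\begin{proof}
By concavity, the first inequality in Definition~\ref{def} says that $y^*=y(x^*)$. The second then gives $\varphi(x)\ge\varphi(x^*)$ near $x^*$. Conversely, if $x^*$ is a local minimizer, then $\varphi$ is finite near $x^*$, and we may take $\eta(\delta)=\max\{\|y(x)-y^*\|:\|x-x^*\|\le\delta\}$.
\end{proof}

We use multipliers $\lambda\ge0$, which are the negatives of those in~\cite{RZ}. Define
\[
\Psi(x,\lambda)=\max_{y\in\R^{n_y}}\{f(x,y)-\lambda^Ts(x,y)\}.
\]
Duality for concave quadratic programs gives
\begin{align}\label{dual}
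\varphi(x)=\inf_{\lambda\ge0}\Psi(x,\lambda).
\end{align}
The infimum is attained if $Y(x)\ne\emptyset$, and it is $-\infty$ otherwise, by Farkas' lemma. The function $\Psi$ is quadratic, with Hessian form
\[
\mathcal H(\xi,d)=\xi^T\Gamma\xi-2d^TW\xi+d^TQd,
\]
where
\[
\Gamma=G_{11}-G_{12}G_{22}^{-1}G_{12}^T,\qquad W=A-BG_{22}^{-1}G_{12}^T,\qquad Q=-BG_{22}^{-1}B^T\succeq0.
\]
If $\hat y$ is the maximizer in the definition of $\Psi(x,\lambda)$, then
\begin{align}\label{grad}
\nabla_x\Psi=\nabla_xf(x,\hat y)-A^T\lambda,\qquad\nabla_\lambda\Psi=-s(x,\hat y).
\end{align}

The next theorem is a minimax counterpart of the Majthay--Contesse conditions. The implication (a)$\Rightarrow$(b) parallels \cite[Proposition~2.3]{CSZ}. For Problem~\eqref{P}, where $x$ is free, the converse needs no semicontinuity hypothesis.

\begin{theorem}\label{char}
For a feasible point $z^*=(x^*,y^*)$, the following are equivalent.
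\begin{enumerate}[(a)]
\item $z^*$ is a local minimax point.
\item $y^*=y(x^*)$, and $(x^*,\lambda^*)$ is a local minimizer of $\Psi$ on $\R^{n_x}\times\R^m_+$ for some $\lambda^*$.
\item There is $\lambda^*\ge0$ with $Gz^*+c=D^T\lambda^*$ and $\lambda^{*T}s(z^*)=0$ such that
\begin{align}\label{soc}
\mathcal H(\xi,d)\ge0\quad\text{for all }\xi\in\R^{n_x},\ d\in\mathcal C(\alpha,\alpha_0).
\end{align}
Here $\alpha=\{i:\lambda_i^*>0\}$, $\alpha_0=\{i:\lambda_i^*=s_i(z^*)=0\}$, and
\[
\mathcal C(\alpha,\alpha_0)=\{d\in\R^m: d_i\ge0\text{ for }i\in\alpha_0,\ d_i=0\text{ for }i\notin\alpha\cup\alpha_0\}.
\]
\end{enumerate}
The same multipliers $\lambda^*$ satisfy (b) and (c).
\end{theorem}

\begin{proof}
Assume (a), and let $\lambda^*$ attain \eqref{dual} at $x^*$. For $x$ near $x^*$ and $\lambda\ge0$,
\[
\Psi(x,\lambda)\ge\varphi(x)\ge\varphi(x^*)=\Psi(x^*,\lambda^*),
\]
which proves (b).

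Assume (b). By \eqref{grad}, the first-order conditions for $\Psi$ show that $(\hat y,\lambda^*)$ satisfies the inner KKT system. Hence $\hat y=y^*$, and the equations in (c) follow. Every $(\xi,d)$ in \eqref{soc} is a feasible direction along which $\Psi$ has zero slope, so \eqref{soc} holds.

Assume (c). Then $y^*=y(x^*)$ and $\varphi(x^*)=\Psi(x^*,\lambda^*)$. Put $\sigma=-s(z^*)\ge0$, fix $\xi$, and consider the convex function
\[
\chi(d)=\Psi(x^*+\xi,\lambda^*+d)-\varphi(x^*)=\sigma^Td+\tfrac12\mathcal H(\xi,d).
\]
On $\mathcal C(\alpha,\alpha_0)$ we have $\sigma^Td=0$ and $\chi\ge0$. By the Frank--Wolfe theorem~\cite{FW}, $\chi$ has a minimizer $\bar d$ on this cone. The vector $g=Q\bar d-W\xi$ satisfies $g_\alpha=0$, $g_{\alpha_0}\ge0$ and $g^T\bar d=0$. Therefore
\[
0\le2\chi(\bar d)=\xi^T\Gamma\xi-\bar d^TQ\bar d.
\]
Since $\|Q\bar d\|^2\le\|Q\|\,\bar d^TQ\bar d$, we get $\|g\|\le C\|\xi\|$ with $C$ independent of $\xi$. For small $\xi$, it follows that $\sigma+g\ge0$, with zero entries on $\alpha$. Convexity now gives, for every $\lambda\ge0$,
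\[
\chi(\lambda-\lambda^*)\ge\chi(\bar d)+(\sigma+g)^T(\lambda-\lambda^*-\bar d)=\chi(\bar d)+(\sigma+g)^T\lambda\ge0.
\]
This proves (b). It also proves (a), by \eqref{dual} and Lemma~\ref{value}.
\end{proof}

The unconstrained problem has a strict minimax point exactly when $\Gamma\succ0$. That point is $z_0=-G^{-1}c$, where the method of~\cite{RZ} starts. In this case we can minimize $\Psi$ over $x$ and obtain, up to a constant,
\begin{align}\label{psi}
\psi(\lambda)=\tfrac12\lambda^TM\lambda-q^T\lambda,\qquad M=Q-W\Gamma^{-1}W^T=-DG^{-1}D^T,\qquad q=s(z_0).
\end{align}
The minimizing $x$ is affine in $\lambda$, and $\min_\xi\mathcal H(\xi,d)=d^TMd$. Let $\R^J_+$ denote the nonnegative vectors supported in $J$. Theorem~\ref{char} then takes the following form.

\begin{corollary}\label{orthant}
Suppose $\Gamma\succ0$. Then $P(J)$ has a local minimax point if and only if $\psi$ has a local minimizer on $\R^J_+$.

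A point $\lambda\ge0$ with support $\alpha$ is a local minimizer on $\R^m_+$ if and only if $g=M\lambda-q$ satisfies $g\ge0$ and $g_\alpha=0$, and $d^TMd\ge0$ on $\mathcal C(\alpha,\alpha_0)$, where $\alpha_0=\{i\notin\alpha:g_i=0\}$.
\end{corollary}

\section{Basic construction}\label{s3}

We shall design $\Psi$ first and recover the minimax problem from it. Call an instance of Problem~\eqref{P} \emph{simple} if $G_{11}\succ0$, $G_{12}=0$ and $B=I$. Its objective is separable and strongly convex--strongly concave. Its inner problem is feasible for every $x$, and the inner constraint gradients are linearly independent.

\begin{lemma}\label{real}
Let $\Phi(x,\lambda)$ be a rational quadratic with $\nabla^2_{xx}\Phi\succ0$ and $\nabla^2_{\lambda\lambda}\Phi\succ0$. One can construct in polynomial time a simple instance whose function $\Psi$ equals $\Phi$ up to a constant.
\end{lemma}

\begin{proof}
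Write $\Phi=\frac12x^TG_{11}x+c_x^Tx-\lambda^T(Ax+h)+\frac12\lambda^TQ\lambda+\Phi(0,0)$. Take $G_{12}=0$, $c_y=0$, $B=I$ and $G_{22}=-Q^{-1}$.
\end{proof}

We next encode piecewise linear computations in $\Phi$. Quadratic gates with geometrically decreasing weights come from Fearnley, Goldberg, Hollender and Savani~\cite{FGHS}. That such weights give strict convexity once the inputs are fixed was observed in~\cite{KPP}. We use a simpler gate and include the proof. Write $a_+=\max\{a,0\}$.

\begin{definition}
A \emph{circuit} with input $x$ has gates $j=1,\dots,N$ and outputs $o_i$. Gate $j$ has two variables $\lambda_j^+,\lambda_j^-\ge0$ and an argument $a_j$, which is a rational affine function of $x$ and of the variables of earlier gates. Each output is a rational affine function of $x$ and of the gate variables. Gate $j$ is \emph{exact} if $\lambda_j^\pm=(\pm a_j)_+$.
\end{definition}

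Each input has a unique exact evaluation. One gate computes a minimum, because $\min\{a,b\}=a-(a-b)_+$. The error of gate $j$ is
\[
e_j=(\lambda_j^+-\lambda_j^--a_j)^2+2\lambda_j^+\lambda_j^-.
\]
It is nonnegative for $\lambda\ge0$, and it vanishes precisely when the gate is exact.

\begin{lemma}\label{gates}
For every circuit one can compute in polynomial time weights $\omega_1\ge\dots\ge\omega_N=1$ such that
\[
E(x,\lambda)=\sum_j\omega_je_j+\sum_io_i^2
\]
is strictly convex in $\lambda$. The function $V(x)=\min_{\lambda\ge0}E(x,\lambda)$ is continuous and nonnegative. It vanishes if and only if all outputs vanish in the exact evaluation at $x$.
\end{lemma}

\begin{proof}
Put $\nu_j=(\lambda_j^+)^2+(\lambda_j^-)^2$, and let $\ell_j$ be the part of $a_j$ that is linear in $\lambda$. Choose an integer $\kappa\ge1$ bounding the squared norm of the coefficient vector of every $\ell_j$. The part of $e_j$ that is quadratic in $\lambda$ is
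\[
\nu_j-2\ell_j(\lambda_j^+-\lambda_j^-)+\ell_j^2\ \ge\ \tfrac12\nu_j-3\ell_j^2\ \ge\ \tfrac12\nu_j-3\kappa\sum_{i<j}\nu_i.
\]
With $\omega_j=(24\kappa)^{N-j}$ we have $3\kappa\sum_{j>i}\omega_j\le\omega_i/4$. The quadratic part of $E$ in $\lambda$ is therefore at least $\frac14\sum_i\omega_i\nu_i$. The minimum defining $V$ is attained at a unique point, which depends continuously on $x$. The remaining claims follow because every term of $E$ is nonnegative.
\end{proof}

As in~\cite{PV}, one real variable will carry a whole truth assignment. Let $x=(t,r)$, let $k,l\ge0$, and put $L=k+l$. The \emph{folding chain} has $L$ gates, with
\begin{align}\label{chain}
a_1=t,\qquad a_{j+1}=2(\lambda_j^++\lambda_j^-)-\theta_j,\qquad
\theta_j=\begin{cases}1,&j\le k,\\ r,&k<j\le L.\end{cases}
\end{align}
In the exact evaluation, $a_{j+1}=2|a_j|-\theta_j$. We read $a_j>0$ as ``true'' and $a_j<0$ as ``false''.

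\begin{lemma}\label{fold}
The exact evaluation of the folding chain has the following properties.
\begin{enumerate}
\item For $r=0$, the equation $a_{L+1}=0$ has exactly $2^k$ solutions $t_u\in(-1,1)$, indexed by $u\in\{0,1\}^k$. At $t_u$, the numbers $a_1,\dots,a_k$ are nonzero and encode $u$.
\item For $0<r<1$, it has exactly $2^L$ solutions $t_{uv}(r)$, indexed by $(u,v)\in\{0,1\}^k\times\{0,1\}^l$. There $a_1,\dots,a_L$ are nonzero and encode $(u,v)$. Moreover $t_{uv}(r)\to t_u$ as $r\downarrow0$.
\item For $r<0$ and $l\ge1$, it has no solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Solve backwards from $a_{L+1}=0$, using $|a_j|=(a_{j+1}+\theta_j)/2$. If $|a_{j+1}|<\theta_j$, then $0<|a_j|<\theta_j$, and either sign of $a_j$ is allowed. If $r=0$, then $a_j=0$ for $j>k$. For fixed signs the solution is affine in $r$. This proves the first two claims. For the third, note that $a_{L+1}\ge-r$.
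\end{proof}

The main difficulty is that $V$ can have local minimizers with positive value, at which some gates are inexact. A single such point would spoil a reduction to an existence question. The next two lemmas will exclude them, first on the line $r=0$ and then near it.

\begin{lemma}\label{line}
Let $r=0$ in \eqref{chain}, and let $\omega_1,\dots,\omega_L>0$. Define $V_{L+1}(a)=a^2$ and
\[
V_j(a)=\min_{p,p'\ge0}\left\{\omega_j\left[(p-p'-a)^2+2pp'\right]+V_{j+1}\big(2(p+p')-\theta_j\big)\right\}.
\]
Then the local minimizers of $V_1$ are exactly the points $t_u$.
\end{lemma}

\begin{proof}
The square bracket equals $p^2+p'^2-2a(p-p')+a^2$. By backward induction, the minima are attained and each $V_j$ is continuous and nonnegative. Each $V_j$ is also coercive. Indeed, if $V_j(a)$ stayed bounded while $|a|\to\infty$, then $p+p'\to\infty$, contrary to the coercivity of $V_{j+1}$.

We have $V_j(a)=0$ if and only if $V_{j+1}(2|a|-\theta_j)=0$. Hence all zeros of $V_j$ lie in $(-1,1)$, the only zero is $0$ for $j>k$, and the zeros of $V_1$ are the $t_u$. It remains to prove, by backward induction, that every local minimizer of $V_j$ is a zero. This is clear for $j=L+1$.

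Let $a$ be a local minimizer of $V_j$, and let $(p,p')$ attain the minimum. Then $(a,p,p')$ locally minimizes the expression in braces on $\R\times\R_+^2$. Varying $a$ gives $a=p-p'$. If $p,p'>0$, move in the direction $(2,1,-1)$. Only the term $2\omega_jpp'$ changes, and it is strictly concave along this line, which is impossible at a local minimizer. Thus $pp'=0$, and by symmetry we may assume $p'=0$. Varying $a$ and $p$ together shows that $b=2p-\theta_j$ locally minimizes $V_{j+1}$ on $[-\theta_j,\infty)$. Also $V_j(a)=V_{j+1}(b)$.

\noindent\textbf{Case 1:} $p>0$. Then $b$ is an unconstrained local minimizer of $V_{j+1}$, hence a zero.

\noindent\textbf{Case 2:} $p=0$ and $j>k$. Then $b=0$ is a zero.

\noindent\textbf{Case 3:} $p=0$ and $j\le k$. Then $b=-1$. Take a minimizer of the coercive function $V_{j+1}$ on $(-\infty,-1]$. It is an unconstrained local minimizer, even if it equals $-1$, since $b$ is a local minimizer from the right. By induction it is a zero, but all zeros lie in $(-1,1)$. This case cannot occur.
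\end{proof}

Ahmadi and Zhang~\cite{AZ} exclude unwanted minimizers of a homogeneous form by placing a parameter strictly between its critical values. We apply a related idea to all faces of an inhomogeneous problem at once.

\begin{lemma}\label{gap}
Let $E$ and $V$ come from a circuit with input $(t,r)$. One can compute in polynomial time rational numbers $\varepsilon,r_0\in(0,1)$ such that $V_\varepsilon=V-\varepsilon r^2$ has the following properties.
\begin{enumerate}
\item It has no local minimizer with $0<|r|\le r_0$.
\item Every isolated zero $(t^*,0)$ of $V$ is a strict local minimizer of $V_\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
A solvable rational linear system has a solution of polynomial bit size~\cite{Sch}. Hence a coordinate that is the same in all solutions is either zero or larger than $2^{-\pi}$ in absolute value, where $\pi$ is a fixed polynomial in the size of the system.

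Let $\alpha$ be a set of gate variables, and set all other gate variables to zero. In the variables $w=(t,r,\lambda_\alpha)$, write the gradient of $E$ as $H_\alpha w+b_\alpha$. Let $\mathbf e$ be the unit vector of the coordinate $r$. Consider the system
\begin{align}\label{mu}
H_\alpha d=2\mu\,\mathbf e,\qquad \mathbf e^Td=1
\end{align}
in the unknowns $(d,\mu)$. Two solutions satisfy $2\mu=d'^TH_\alpha d=2\mu'$. So if \eqref{mu} is solvable, it determines a number $\mu_\alpha$. The size bound is uniform in $\alpha$, and we use it to choose $\varepsilon\in(0,1)$ below every positive $\mu_\alpha$.

Let $x$ be a local minimizer of $V_\varepsilon$, let $\lambda$ attain $V(x)$, and let $\alpha$ be the support of $\lambda$. Then $(x,\lambda)$ locally minimizes $E-\varepsilon r^2$ subject to $\lambda\ge0$, so
\[
(H_\alpha-2\varepsilon\,\mathbf e\mathbf e^T)w+b_\alpha=0.
\]
All solutions of this system have the same coordinate $r$. Otherwise a multiple of the difference of two solutions would solve \eqref{mu} with $\mu=\varepsilon$. A second use of the size bound gives $r_0$ and proves the first claim.

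For the second claim, choose $\delta>0$ so that $(t^*,0)$ is the only zero of $V$ with $|t-t^*|\le\delta$ and $|r|\le\delta$. Let $t(r)$ minimize $V(\cdot,r)$ on $[t^*-\delta,t^*+\delta]$. By continuity, $t(r)\to t^*$ as $r\to0$. It suffices to show that $V(t(r),r)>\varepsilon r^2$ for all small $r\neq0$.

Suppose this fails along a sequence of nonzero $r_i\to0$. After passing to a subsequence, the points $t(r_i)$ are interior and the corresponding minimizers $\lambda$ have a common support $\alpha$. The resulting vectors $w_i$ converge to the vector $w^*$ belonging to $(t^*,0)$. Stationarity in $t$ and $\lambda_\alpha$ gives $H_\alpha w_i+b_\alpha\in\R\mathbf e$, and the same holds in the limit. The $r$-derivative also vanishes at $w^*$, because $E$ attains its global minimum $0$ there. Thus $H_\alpha w^*+b_\alpha=0$, and $d=(w_i-w^*)/r_i$ solves \eqref{mu}. Consequently
\[
V(t(r_i),r_i)=\tfrac12r_i^2\,d^TH_\alpha d=\mu_\alpha r_i^2.
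\]
The left side is positive for large $i$, so $\mu_\alpha>\varepsilon$. This is a contradiction.
\end{proof}

\section{Complexity of existence}\label{s4}

We consider two decision problems. \emph{Existence} asks whether Problem~\eqref{P} has a local minimax point. \emph{Recognition} asks whether a given rational point is one. We use three known facts.
\begin{enumerate}
\item Convex quadratic programs can be solved exactly in polynomial time~\cite{KTK}.
\item Whether a quadratic takes a value at most a given bound on a polyhedron is in NP~\cite{Vav}. By \eqref{dual}, the decision version of the global minimax problem is therefore in NP.
\item Given a 3-CNF formula $F(u,v)$, it is $\Sigma_2^p$-complete to decide whether some $u$ makes $F(u,\cdot)$ unsatisfiable~\cite{Sto,Wra}.
\end{enumerate}

\begin{lemma}\label{upper}
Existence is in $\Sigma_2^p$ and recognition is in coNP. For $n_x=1$, they are in NP and P, respectively.
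\end{lemma}

\begin{proof}
For existence, guess $\alpha$ and $\alpha_0$. Linear programming decides whether there is a feasible $z^*$ with a multiplier satisfying the equations of Theorem~\ref{char}(c) and having exactly these index sets. Condition \eqref{soc} depends only on the two sets, and its failure is in NP.

For recognition, check that $y^*=y(x^*)$ and compute an inner multiplier. The proof of Theorem~\ref{char} shows that any inner multiplier may be used in (c).

If $n_x=1$, it is enough to test \eqref{soc} for $\xi=\pm1$, because $\mathcal H$ is homogeneous and $Q\succeq0$. These are two convex quadratic programs.
\end{proof}

The lower bound comes from an exact description of all local minimax points of one instance. The line $r=0$ contains a candidate for each $u$. Every $v$ satisfying $F(u,\cdot)$ opens a descent direction at that candidate, and the rest of the plane contains no local minimizer.

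\begin{theorem}\label{univ}
Let $F(u,v)$ be a 3-CNF formula with $u\in\{0,1\}^k$ and $v\in\{0,1\}^l$, where $k\ge0$ and $l\ge1$. One can construct in polynomial time a simple instance with $n_x=2$ whose local minimax points are exactly the points $(x,y(x))$ with
\[
x=(t_u,0),\qquad F(u,\cdot)\text{ unsatisfiable}.
\]
Each such $x$ is a strict local minimizer of $\varphi$.
\end{theorem}

\begin{proof}
Start with the folding chain and the output $a_{L+1}$. To a positive occurrence of the $j$th Boolean variable associate $\lambda_j^-$, and to a negated occurrence associate $\lambda_j^+$. If the gate is exact and $a_j\ne0$, the associated variable vanishes precisely when the literal is true. For each clause, with associated variables $\tau_1,\tau_2,\tau_3$, add three gates and an output computing
\begin{align}\label{clause}
\min\{r,\tau_1,\tau_2,\tau_3\}.
\end{align}
Finally add a last gate with argument $r+1$, which feeds no output. It is needed only in Section~\ref{s5}.

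Let $E$ and $V$ be given by Lemma~\ref{gates}, and $\varepsilon$ and $r_0$ by Lemma~\ref{gap}. At $\lambda=0$, every argument and output is $-1$ or $\pm r$, except for $a_1=t$ and the last argument $r+1$. Hence
\begin{align}\label{zero}
E(t,r,0)-\varepsilon r^2=\omega_1t^2+\gamma r^2+2r+{\rm const},\qquad\gamma>0.
\end{align}
Decrease $r_0$ if necessary so that $r_0<1/\gamma$. Introduce four more nonnegative variables $\zeta_1,\dots,\zeta_4$, and put
\[
\Phi=E-\varepsilon r^2+\frac{3\gamma}4\sum_{i=1}^{2}\left[\zeta_i^2-2\zeta_i(r-r_0)\right]
+\frac{3\gamma}4\sum_{i=3}^{4}\left[\zeta_i^2-2\zeta_i(-r-r_0)\right].
\]
This quadratic is strictly convex in $(\lambda,\zeta)$, and its Hessian in $x$ is $\operatorname{diag}(2\omega_1,2\gamma)$. Lemma~\ref{real} gives a simple instance. By \eqref{dual}, its value function is, up to a constant,
\[
\varphi(t,r)=V_\varepsilon(t,r)-\frac{3\gamma}2\big(|r|-r_0\big)_+^2.
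\]
By Lemma~\ref{value}, it remains to find all local minimizers $(t,r)$ of $\varphi$.

\noindent\textbf{Case 1:} $|r|>r_0$. For fixed $t$, the function $V_\varepsilon-\gamma r^2$ is a minimum of affine functions of $r$, so it is concave. Hence $\varphi$ is strictly concave in $r$ near the point, and there is no local minimizer.

\noindent\textbf{Case 2:} $0<|r|\le r_0$. Here $\varphi=V_\varepsilon$, while $\varphi\le V_\varepsilon$ everywhere. A local minimizer of $\varphi$ would also be one of $V_\varepsilon$, contrary to Lemma~\ref{gap}.

\noindent\textbf{Case 3:} $r=0$. Give the chain variables any nonnegative values and evaluate all later gates exactly. Every output \eqref{clause} is then zero, so the later gates and these outputs contribute nothing to $E$. It follows that $V(t,0)=V_1(t)$. By Lemma~\ref{line}, a local minimizer of $\varphi$ must be $(t_u,0)$ for some $u$, and $\varphi(t_u,0)=0$.

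Suppose that $F(u,v)$ is true for some $v$. By Lemma~\ref{fold}, all outputs vanish at $(t_{uv}(r),r)$ for $0<r<1$. At these points $\varphi\le-\varepsilon r^2<0$, and they converge to $(t_u,0)$. So $(t_u,0)$ is not a local minimizer.

Suppose instead that $F(u,\cdot)$ is unsatisfiable. The function $V$ has no zero with $r<0$ and finitely many with $r=0$. Consider a zero near $(t_u,0)$ with $r>0$. By continuity, $a_1,\dots,a_k$ still encode $u$. By Lemma~\ref{fold}, $a_{k+1},\dots,a_L$ encode some $v$. Since all outputs \eqref{clause} vanish, $F(u,v)$ is true, a contradiction. Thus $(t_u,0)$ is an isolated zero of $V$. By Lemma~\ref{gap} it is a strict local minimizer of $V_\varepsilon$, which coincides with $\varphi$ nearby.
\end{proof}

We can now state the classification.

\begin{theorem}\label{main}
For Problem~\eqref{P} with rational data, the following hold.
\begin{enumerate}
\item For $n_x=1$, existence is NP-complete and recognition is in P.
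\item For every fixed $n_x\ge2$, and for unrestricted $n_x$, existence is $\Sigma_2^p$-complete and recognition is coNP-complete.
\end{enumerate}
All hardness statements hold for simple instances.
\end{theorem}

\begin{proof}
The upper bounds are Lemma~\ref{upper}. For $n_x=2$, Theorem~\ref{univ} gives the hardness of existence. With $k=0$ it gives the hardness of recognition, at the point $(0,y(0))$. Further outer variables can be added through terms $x_i^2$.

For $n_x=1$, let $F$ be a CNF formula. Add a new first variable and a unit clause requiring it to be false. Let $k$ be the resulting number of variables, and use the folding chain with $l=0$ and input $t$. This time associate $\lambda_j^+$ with positive occurrences and $\lambda_j^-$ with negated ones. Sum the associated variables in each clause, and take the minimum of these sums as the only output. In the exact evaluation the output is nonnegative, and it can be positive only if $F$ is satisfiable. It vanishes at $t=0$ because of the unit clause.

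Each $t_u$ is a dyadic number with $O(k)$ bits. Thus $V(t_u)$ is the optimal value of a strictly convex quadratic program of polynomial size. We can therefore compute $\varepsilon>0$ smaller than every nonzero $V(t_u)$. Apply Lemma~\ref{real} to $E+\varepsilon t$, so that $\varphi(t)=V(t)+\varepsilon t$ up to a constant.

If $F$ is unsatisfiable, then $V\equiv0$ and $\varphi$ has no local minimizer. If $u$ satisfies $F$, then $-1<t_u<0$ and $V(t_u)>\varepsilon$, so $\varphi(t_u)>0=\varphi(0)$. Since $\varphi(t)\to\infty$ as $t\to\infty$, the minimum of $\varphi$ on $[t_u,\infty)$ is attained in the interior.
\end{proof}

Under strict complementarity, $\mathcal C(\alpha,\alpha_0)$ is a subspace and \eqref{soc} can be tested in polynomial time. The existence of a strictly complementary local minimax point is therefore in NP for every $n_x$. The second level of the hierarchy comes from active constraints with zero multipliers.

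\begin{corollary}\label{qp}
Deciding whether a rational quadratic has a local minimizer on $\R^m_+$ is $\Sigma_2^p$-complete, even if its Hessian has at most two negative eigenvalues. With at most one negative eigenvalue, the problem is NP-complete.
\end{corollary}

\begin{proof}
The matrix $M$ in \eqref{psi} has at most $n_x$ negative eigenvalues, so hardness follows from Theorem~\ref{main} and Corollary~\ref{orthant}. Conversely, symmetric Gaussian elimination writes a rational symmetric matrix as $B\Delta_1B^T-A\Delta_2A^T$, with $\Delta_1,\Delta_2$ positive diagonal and one column of $A$ for each negative eigenvalue. Add a zero column if $A$ or $B$ is empty. Taking $G_{11}=\Delta_2^{-1}$, $G_{22}=-\Delta_1^{-1}$, $G_{12}=0$, $c=0$ and $h=q$ represents the given quadratic as \eqref{psi}. Lemma~\ref{upper} gives the upper bounds.
\end{proof}

\section{Solvability of subproblems}\label{s5}

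In this section $\Gamma\succ0$, and $M$, $q$ and $\psi$ are as in \eqref{psi}. The dual method of~\cite{RZ} selects constraints from the set $K=\{i:M_{ii}>0\}$. Its analysis rests on the following hypothesis, which we read with Definition~\ref{def}.

\begin{assumption}[{\cite[Assumption~1]{RZ}}]\label{ass}
Either $P([m])$ has no local minimax point, or $P(J)$ has one for every $J\subseteq K$.
\end{assumption}

We first show that nonexistence always appears in a small subproblem with at most one nonconvex direction. The fact about minimal noncopositive matrices used in the proof is classical; see~\cite{CHL}.

\begin{theorem}\label{helly}
Suppose that $\Gamma\succ0$ and that Problem~\eqref{P} has no local minimax point. Then some $P(J)$ with $|J|\le n_y+1$ has none. Moreover, $J$ can be chosen with a nonempty subset $\beta$ such that $M_{JJ}$ is positive definite on the hyperplane $\{d\in\R^J:\sum_{i\in\beta}d_i=0\}$.
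\end{theorem}

\begin{proof}
Write $g(\lambda)=M\lambda-q$. Call $\lambda\ge0$ \emph{basic} if its support $\alpha$ satisfies $M_{\alpha\alpha}\succ0$ and $g_\alpha(\lambda)=0$. There are finitely many basic points, and $0$ is one of them.

Every local minimizer of $\psi$ on a face $\R^J_+$ has the same value as some basic point. Indeed, on its support $\alpha$ we have $M_{\alpha\alpha}\succeq0$ and $g_\alpha=0$. If $M_{\alpha\alpha}$ is singular, move along its kernel until a coordinate vanishes. This changes neither $\psi$ nor $g_\alpha$, and the step can be repeated.

Let $\lambda$ be a basic point of least value, with support $\alpha$, and put $g=g(\lambda)$. It is not a local minimizer on $\R^m_+$. Corollary~\ref{orthant} leaves two cases.

\noindent\textbf{Case 1:} $g_p<0$ for some $p$. Put $\beta=\{p\}$.

\noindent\textbf{Case 2:} $g\ge0$, and the Schur complement $S$ of $M_{\alpha\alpha}$ in $M$ is not copositive on $\alpha_0$. Choose a minimal $\beta\subseteq\alpha_0$ such that $S_{\beta\beta}$ is not copositive. Let $v$ minimize $v^TS_{\beta\beta}v$ on the standard simplex, with value $\mu<0$. Minimality gives $v>0$. Hence $S_{\beta\beta}v=\mu\mathbf1$, and $S_{\beta\beta}$ is positive semidefinite on $\mathbf1^\perp$. It is positive definite there, since a null direction would lead to a boundary point of the simplex with value $\mu$.

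In both cases let $J=\alpha\cup\beta$. Then $g_J\le0$, the point $\lambda$ is not a local minimizer on $\R^J_+$, and $M_{JJ}$ is positive definite on the stated hyperplane. Since $M\preceq Q$, we get $|J|-1\le\operatorname{rank}Q\le n_y$.

Suppose that $\lambda'$ is a local minimizer on $\R^J_+$, and put $g'=g(\lambda')$. Then $g'_J\ge0$ and $g'^T\lambda'=0$. By the choice of $\lambda$,
\[
0\le\psi(\lambda')-\psi(\lambda)=\tfrac12(g+g')^T(\lambda'-\lambda)=\tfrac12\left(g^T\lambda'-g'^T\lambda\right)\le0.
\]
Thus $g^T\lambda'=0$ and $g'_\alpha=0$. For $d=\lambda'-\lambda$ this gives $(Md)_\alpha=0$. In Case~1, the equation $g^T\lambda'=0$ gives $d_\beta=0$. In Case~2, we have $S_{\beta\beta}d_\beta=g'_\beta\ge0$ and $d_\beta\ge0$. Then $0\le v^TS_{\beta\beta}d_\beta=\mu\mathbf1^Td_\beta$, so again $d_\beta=0$. Now $M_{\alpha\alpha}d_\alpha=0$ forces $\lambda'=\lambda$, a contradiction.
\end{proof}

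The bound does not involve $n_x$, and it is sharp. For $A=0$, a subproblem has a local minimax point exactly when it is feasible. The $n_y+1$ constraints $y\ge0$, $\mathbf1^Ty\le-1$ are inconsistent, while any $n_y$ of them are consistent.

\begin{theorem}\label{pi2}
For rational instances with $\Gamma\succ0$, deciding whether Assumption~\ref{ass} holds is $\Pi_2^p$-complete. It remains so for simple instances with $n_x=2$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{helly} to the subproblems. The assumption fails if and only if $P([m])$ has a local minimax point and there are $\beta\subseteq J\subseteq K$, with the hyperplane property of that theorem, such that $P(J)$ has none. For such $J$, nonnegativity of $d^TMd$ on a polyhedral cone in $\R^J$ is tested by two convex quadratic programs, obtained by fixing $\sum_{i\in\beta}d_i=\pm1$. As in Lemma~\ref{upper}, nonexistence for $P(J)$ is then in coNP. Hence failure of the assumption is in $\Sigma_2^p$.

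For hardness, take the instance of Theorem~\ref{univ}, and let $J$ index the constraints with multipliers $\zeta_3$ and $\zeta_4$. For $i\in J$,
\[
M_{ii}=\frac{3\gamma}2-\frac{(3\gamma/2)^2}{2\gamma}=\frac{3\gamma}8>0,
\]
so $J\subseteq K$. By \eqref{zero}, the value function of $P(J)$ is
\[
\omega_1t^2+\gamma r^2+2r-\frac{3\gamma}2(-r-r_0)_+^2+{\rm const}.
\]
It is strictly concave in $r$ for $r<-r_0$. For $r\ge-r_0$ its $r$-derivative is $2\gamma r+2>0$. So $P(J)$ has no local minimax point. Assumption~\ref{ass} therefore holds exactly when $P([m])$ has none, that is, when $F(u,\cdot)$ is satisfiable for every $u$.
\end{proof}

If solvability is required for all right-hand sides, it passes to subproblems automatically. For solutions of linear complementarity problems, the analogue of the equivalence of (b) and (c) below is due to Cottle~\cite{Cot}. For local minimax points, the full problem alone suffices.

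\begin{theorem}\label{allh}
Fix $G$, $c$ and $D$ with $\Gamma\succ0$. The following are equivalent.
\begin{enumerate}[(a)]
\item Problem~\eqref{P} has a local minimax point for every $h$.
\item The matrix $M=-DG^{-1}D^T$ is strictly copositive: $\lambda^TM\lambda>0$ for all nonzero $\lambda\ge0$.
\item Every $P(J)$ has a local minimax point for every $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (b), $\psi$ is coercive on $\R^m_+$, which gives (c). Clearly (c) implies (a).

Suppose (b) fails. Let $v$ minimize $v^TMv$ on the standard simplex, and let $J$ be its support. Then $(Mv)_J=(v^TMv)\mathbf1\le0$. As $h$ ranges over $\R^m$, so does $q$. For a small $\delta>0$, choose $q$ with $0<q_i<\delta$ on $J$ and $q_i<-1$ off $J$. By avoiding finitely many proper subspaces, we also arrange that $q_\alpha$ is outside the range of $M_{\alpha\alpha}$ whenever this matrix is singular.

Let $\lambda$ be a local minimizer of $\psi$ on $\R^m_+$, with support $\alpha$. Then $M_{\alpha\alpha}\succeq0$ and $M_{\alpha\alpha}\lambda_\alpha=q_\alpha$, so $M_{\alpha\alpha}\succ0$. Let $\mu>0$ be a lower bound on the eigenvalues of all positive definite principal submatrices of $M$. We obtain
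\[
\mu\|\lambda\|^2\le q^T\lambda\le\delta\sqrt m\,\|\lambda\|.
\]
If $\delta$ is small enough, depending only on $M$, then $\|M\lambda\|<1$. Hence $(M\lambda-q)_i>0$ off $J$, and so $\alpha\subseteq J$. But now $v^T(M\lambda-q)\le-v^Tq<0$, which contradicts $M\lambda-q\ge0$. Thus (a) fails.
\end{proof}

\section{Illustrative examples}\label{s6}

Let $\Gamma_\alpha$ be the Hessian of the value function when the constraints in $\alpha$ are imposed as equalities and the others are removed. These are the matrices monitored in~\cite{RZ}. The following examples show that they cannot replace the cone in \eqref{soc}. Both have the objective
\[
f(x,y)=\tfrac12x^2-\tfrac13(y_1^2+y_2^2).
\]

\noindent\textbf{Example 1.} With the constraints $y_1+x\le0$ and $y_2-x\le0$,
\[
\varphi(x)=\tfrac16x^2,\qquad M=\begin{bmatrix}1/2&1\\1&1/2\end{bmatrix}.
\]
The origin is a local minimax point. The matrix $M$ is indefinite but strictly copositive. By Theorem~\ref{allh}, a local minimax point exists for every right-hand side.

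\noindent\textbf{Example 2.} With the constraints $y_1+x\le0$ and $y_2+x\le0$,
\[
\varphi(x)=\tfrac12x^2-\tfrac23x_+^2,\qquad M=\begin{bmatrix}1/2&-1\\-1&1/2\end{bmatrix}.
\]
Now $\varphi$ is strictly decreasing, and there is no local minimax point.

In both examples $\Gamma_\emptyset=1$, $\Gamma_{\{1\}}=\Gamma_{\{2\}}=1/3$ and $\Gamma_{\{1,2\}}=-1/3$. In both, $z_0=0$ is feasible, with two active constraints and zero multipliers. A dual method that stops when no constraint is violated returns $z_0$ each time. Without strict complementarity, such a stopping test must be supplemented by \eqref{soc}.

\section{Conclusion}\label{s7}

For minimax quadratic programs with a strongly concave inner problem, the existence of a local minimax point is NP-complete with one outer variable and $\Sigma_2^p$-complete with two. When $\Gamma\succ0$, nonexistence already occurs in a subproblem with at most $n_y+1$ constraints. Under the same condition, Assumption~\ref{ass} is $\Pi_2^p$-complete to verify, and strict copositivity of $-DG^{-1}D^T$ characterizes solvability for all right-hand sides.

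Our construction uses exponentially separated weights, and we do not know whether $\Sigma_2^p$-hardness persists for fixed $n_x$ and polynomially bounded integer data. It would also be useful to extend Theorem~\ref{helly} to singular $\Gamma$ and to problems with separate constraints on $x$, since both can arise in the subproblems of a sequential method.

\end{document}
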